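\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{coro}[defi]{Corollary}
\newtheorem{remark}[defi]{Remark}
\newtheorem{example}[defi]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\noindent
{\bf\Large Cram\'er's theorem without the sign: nongaussian samples whose
squared residuals are chi-square}

\vspace{0.5cm}
\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small {\bf Abstract.}
For every $n\ge3$ we construct a nongaussian law such that, in an i.i.d.\
sample of size $n$, each normalized squared residual
$\frac{n}{n-1}(X_i-\bar X)^2$ has exactly the $\chi^2_1$ distribution. For
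$n=2$ no such law exists. For two i.i.d.\ variables and nonzero $a,b$ with
$a^2+b^2=1$ we show that the $\chi^2_1$ law of $(aX_1+bX_2)^2$ forces a gaussian
parent if and only if $|a|=|b|$. For a stationary first order autoregression
with coefficient $\rho$ and i.i.d.\ innovations, the $\chi^2_1$ law of the
square does not force gaussian innovations when $0<\rho^2\le1/2$, but does so
when $\rho$ is sufficiently near $1$. The examples exist in every $\R^d$, with
gaussian projections on any prescribed finite set of hyperplanes.}

\vspace{0.3cm}
\noindent
{\small AMS subject classification: primary, 62E10, 60E10; secondary, 30D05,
30D35}

\section{Introduction}

Manjunath and Parthasarathy \cite{mp} perturbed the gaussian characteristic
function so as to keep finitely many hyperplane marginals, and in some cases a
$\chi^2$ statistic as well. Independence changes the situation completely. If
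$X_1,\dots,X_n$ are i.i.d.\ and a single functional
\[
 L=a_1X_1+\dots+a_nX_n,\qquad a_j\ne0,\quad \textstyle\sum a_j^2=1,
\]
is gaussian, then so is $X_1$, by Cram\'er's theorem \cite{cr}. We ask whether
this remains true when only the law of $L^2$ is known to be $\chi^2_1$.

Many variables have a $\chi^2_1$ square; see Roberts and Geisser \cite{rg} and
Azzalini \cite{az}. The question is whether a nongaussian one can be a linear
combination of i.i.d.\ terms. Characterizations by squares of linear forms go
back to Geisser \cite{ge}, who used $(aX_1+bX_2)^2$ and $(aX_1-bX_2)^2$
together; see also Bansal et al.\ \cite{ba}. A neighbouring problem of Kagan,
Linnik and Rao \cite{klr} concerns the $\chi^2_{n-1}$ law of
$\sum(X_i-\bar X)^2$. That law forces a gaussian parent when $n=2$ or the parent
is symmetric (Ruben \cite{ru}), and when it holds for two sample sizes (see
Bondesson \cite{bo}). Ejsmont and Lehner \cite{el} review that problem and show
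that its free analogue has many solutions.

We show that, when the sign is lost, the answer depends on the coefficients.
There is a nongaussian parent with $L^2\sim\chi^2_1$ in each of the following
cases: (1) $L$ is a normalized residual $X_1-\bar X$, for any $n\ge3$; (2) the
coefficients form a finite or infinite geometric progression, strictly
decreasing in modulus, with $a_1^2\ge1/2$; (3) the coefficients are proportional
to $1,\rho^{j_1},\dots,\rho^{j_m}$ with positive integers $j_i$ and
$0<\rho^2\le1/(4m)$. Case (2) contains every two-term functional with
$|a|\ne|b|$.

In the other direction, the parent must be gaussian if two coefficients are
opposite, if every coefficient is repeated, or if the coefficients form an
infinite geometric progression with ratio near $1$. This settles the question
for all two-term functionals and for all differences of two sample means. We do
not classify all coefficient vectors. Case (1) concerns each squared residual
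separately, and we make no claim about the law of their sum.

Our proofs rest on the equation $G(z)+G(-z)=2$ for a product $G$ of dilates of
one entire function. We solve it exactly by nonlinear recursions of the type
that defines Poincar\'e functions, and obtain positivity from a gaussian factor.
Perturbing by a function which vanishes on given hyperplanes is taken from
\cite{mp}. Laplace transforms that are a gaussian factor times a bounded
function appear in \cite{bcg}. The characterizations use classical value
distribution theory.

\section{Perturbations of the gaussian Laplace transform}

We work in $\R^d$, $d\ge1$, and write $z\cdot z=\sum z_i^2$ for $z\in\C^d$. Let
$\gamma$ be the standard gaussian density. The letter $C$ denotes constants that
may change from line to line. Fix a finite set $\F$ of $(d-1)$-dimensional
subspaces of $\R^d$. When $d=1$ it imposes no condition below.

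\begin{defi}
A random vector $L$ is \emph{gaussian up to sign} if the average of the laws of
$L$ and $-L$ is standard gaussian. An \emph{$\F$-perturbation} is a nongaussian
law on $\R^d$ with a positive density, mean $0$ and covariance $I$, whose
projection on each $S\in\F$ is standard gaussian.
\end{defi}

For $d=1$ the first property says exactly that $L^2\sim\chi^2_1$. Suppose the
$X_j$ are i.i.d.\ with Laplace transform
$\E e^{z\cdot X_j}=e^{z\cdot z/2}w(\lambda z)$, where $w$ is entire and
$\lambda>0$. Comparing Laplace transforms, we see that
$\sum a_jX_j/(\sum a_j^2)^{1/2}$ is gaussian up to sign if and only if
\begin{equation}\label{main}
 G(z)+G(-z)=2,\qquad\text{where } G(z)=\prod_j w(a_jz).
\end{equation}
The law of $X_j$ is an $\F$-perturbation if it has a positive density and
\begin{equation}\label{side}
 w(z)=1+O(|z|^3)\ \text{ at }0,\qquad w\not\equiv1,\qquad
 w=1\ \text{ on every }S\in\F .
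\end{equation}
Neither (\ref{main}) nor (\ref{side}) involves $\lambda$. We use this freedom to
secure positivity.

\begin{lemma}\label{pos}
Let $W$ be entire on $\C^d$ and real on $\R^d$, with
\[
 W(0)=1,\qquad \inf_{\R^d}W>0,\qquad |W(x+iy)|\le Ce^{C|y|^2}\quad(x,y\in\R^d).
\]
For all small $\lambda>0$ the function $e^{z\cdot z/2}W(\lambda z)$ is the
Laplace transform of a positive probability density $\gamma h_\lambda$.
Moreover $\sup_x|h_\lambda(x)-W(\lambda x)|\to0$ as $\lambda\to0$.
\end{lemma}

\begin{proof}
Put $\Phi(z)=e^{z\cdot z/2}W(\lambda z)$. For small $\lambda$, $\Phi(x+it)$ has
gaussian decay in $t$, locally uniformly in $x$. Moving the contour from
$i\R^d$ to $x+i\R^d$ gives
\[
 \frac1{(2\pi)^d}\int e^{-it\cdot x}\Phi(it)\,dt=\gamma(x)h_\lambda(x),
 \qquad h_\lambda(x)=\int W(\lambda x+i\lambda t)\gamma(t)\,dt .
\]
The function $h_\lambda$ is real, by the symmetry $t\mapsto-t$. Cauchy's
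estimates bound $\nabla W$ on $|\im z|\le1$, so that
$|W(x+iy)-W(x)|\le C|y|e^{C|y|^2}$ for all $x,y$. Hence
$h_\lambda(x)-W(\lambda x)=O(\lambda)$ uniformly in $x$. For small $\lambda$,
$h_\lambda$ is therefore bounded and positive. Fourier inversion, $\Phi(0)=1$
and analytic continuation finish the proof.
\end{proof}

The growth condition will be checked by the next lemma. Equality in its
hypothesis is needed for samples of size three.

\begin{lemma}\label{growth}
Let $r_1,\dots,r_p\in(0,1)$ satisfy $\sum r_j^2\le1$. Let
$M:[0,\infty)\to[0,\infty)$ be nondecreasing, with
\[
 M(y)\le\sum_jM(r_jy)+Cy\qquad(y\ge1).
\]
Then $M(y)=O(1+y^2)$.
\end{lemma}

\begin{proof}
Let $r$ and $r_*$ be the largest and smallest of the $r_j$, and put
$s_l=\sup\{M(y)/y^2:r_*\le y\le r^{-l}\}$. If $r^{-l}<y\le r^{-l-1}$, every
$r_jy$ lies in $[r_*,r^{-l}]$. Thus $s_{l+1}\le s_l+Cr^l$, and $(s_l)$ is
bounded.
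\end{proof}

Choose an odd number $N\ge3$ of unit vectors $v_1,\dots,v_N$, repetitions being
allowed, which include a normal to each $S\in\F$. For $0<\varepsilon\le1$ define
\begin{equation}\label{u}
 u(z)=\varepsilon\prod_{j=1}^N\sin(v_j\cdot z)\prod_{i=1}^d\frac{\sin z_i}{z_i}.
\end{equation}
This is a nonzero odd entire function, real on $\R^d$. It vanishes on each
$S\in\F$ and is $O(|z|^N)$ at $0$. With $C$ independent of $\varepsilon$,
\begin{equation}\label{ubound}
 |u(z)|\le C\varepsilon\min(|z|,|z|^{-1})\,e^{C|\im z|}.
\end{equation}

We first take the coefficients $1,\rho,\dots,\rho^{m-1}$. Put
$B_w(z)=\prod_{j=1}^{m-1}w(\rho^jz)$, so that $G=wB_w$ and
\[
 G(z)-G(\rho z)=B_w(z)\bigl(w(z)-w(\rho^mz)\bigr).
\]
Suppose that
\begin{equation}\label{rec1}
 w(z)=w(\rho^mz)+u(z)B_w(-z),\qquad w(0)=1 .
\end{equation}
Then $G(z)-G(\rho z)=u(z)B_w(z)B_w(-z)$ is odd. So $G(z)+G(-z)$ is unchanged by
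$z\mapsto\rho z$. If $|\rho|<1$ it equals its value $2$ at the origin, and
(\ref{main}) holds. This leads to our first theorem.

\begin{theo}\label{geo}
Let $m\ge2$ be an integer, $0<|\rho|<1$ and $\sum_{j=1}^{m-1}\rho^{2j}\le1$.
There is an $\F$-perturbation such that, for i.i.d.\ $X_j$ with this law,
\[
 \frac{X_1+\rho X_2+\dots+\rho^{m-1}X_m}{(1+\rho^2+\dots+\rho^{2m-2})^{1/2}}
\]
is gaussian up to sign. The ratio of its density to $\gamma$ can be made
uniformly as close to $1$ as we wish.
\end{theo}

\begin{proof}
Consider the holomorphic functions $w$ on the tube $|\im z|<1$ which are real on
$\R^d$ and satisfy $|w-1|\le1/2$. They form a complete metric space under the
supremum distance. By (\ref{ubound}) we have
$\sum_{l\ge0}|u(\rho^{ml}z)|\le C\varepsilon$ on the tube. Hence, for small
$\varepsilon$, the map
\[
 w\longmapsto 1+\sum_{l\ge0}u(\rho^{ml}z)\,B_w(-\rho^{ml}z)
\]
is a contraction of this space into itself. Its fixed point satisfies
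(\ref{rec1}), and $|w-1|\le C\varepsilon$ on the tube. The series shows that
$w=1+O(|z|^N)$ and that $w=1$ on each $S\in\F$. Since $u\not\equiv0$, equation
(\ref{rec1}) excludes $w\equiv1$. Thus (\ref{side}) holds.

Equation (\ref{rec1}) extends a solution bounded on $|\im z|<y$ to one bounded
on $|\im z|<y/|\rho|$. So $w$ is entire and
$M(y)=\sup_{|\im z|\le y}\log^+|w(z)|$ is finite. Since
$M(|\rho|^my)\le M(|\rho|y)$, relations (\ref{rec1}) and (\ref{ubound}) give
\[
 M(y)\le\sum_{j=1}^{m-1}M(|\rho|^jy)+Cy\qquad(y\ge1).
\]
By Lemma \ref{growth}, $w$ satisfies the hypotheses of Lemma \ref{pos}. That
lemma provides the density, and the discussion before the theorem gives
(\ref{main}). For the last assertion take $\varepsilon$ small, and then
$\lambda$ small.
\end{proof}

A residual has a repeated coefficient, so $G$ must be made divisible by a power.
Let $K\ge1$ be an integer and put
\[
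 P(t)=c_K\int_0^t(1-s^2)^{K-1}ds,\qquad c_K^{-1}=\int_0^1(1-s^2)^{K-1}ds .
\]
The odd polynomial $P$ increases from $-1$ to $1$ on $[-1,1]$, and $1+P$ has a
zero of order exactly $K$ at $-1$. Therefore
\[
 1+P(t)=(1+t)^Kp(t)
\]
for a polynomial $p$ which is positive on $[-1,1]$, with $p(0)=1$. We have
$c_1=1$ and $c_{K+1}/c_K=(2K+1)/(2K)$, and induction gives $c_K^2\le2K-1$. Thus
\begin{equation}\label{slope}
 \max_{[-1,1]}|P'|=P'(0)=c_K<\sqrt{2K}.
\end{equation}

\begin{lemma}\label{dyn}
Let $\rho\ne0$ be real with $2K\rho^2\le1$. There are an odd entire function
$g\not\equiv0$ and a function $W$, satisfying \textup{(\ref{side})} and the
hypotheses of Lemma \ref{pos}, such that
\begin{equation}\label{prod}
 1+g(z)=\prod_{l\ge0}W(\rho^lz)^{K^l}.
\end{equation}
\end{lemma}

\begin{proof}
Put $F(z,t)=P(t)+u(z)(1-t^2)^K$. Then $F(-z,-t)=-F(z,t)$ and
\begin{equation}\label{factor}
 1+F(z,t)=(1+t)^K\bigl(p(t)+u(z)(1-t)^K\bigr).
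\end{equation}
We shall solve
\begin{equation}\label{rec2}
 g(z)=F\bigl(z,g(\rho z)\bigr).
\end{equation}

Let $p_*=\min_{[-1,1]}p$, and take $\varepsilon$ so small that $2^K|u|\le p_*/2$
on $\R^d$. By (\ref{factor}), $F\ge-1$ on $\R^d\times[-1,1]$. By oddness,
$F\le1$ there. Define
\[
 g_0=0,\qquad g_{l+1}(z)=F\bigl(z,g_l(\rho z)\bigr).
\]
Each $g_l$ is odd and entire, maps $\R^d$ into $[-1,1]$, and vanishes on every
$S\in\F$.

By (\ref{slope}) we have $|\rho|c_K<1$. Decreasing $\varepsilon$ if necessary,
choose $\delta>0$ and $\theta<1$ such that
\[
 |\rho|\,|\partial_tF(z,t)|\le\theta\qquad\text{when } |\im z|\le1,\quad
 \operatorname{dist}(t,[-1,1])\le\delta .
\]
On the same set $|\nabla_zF|\le D$ for some $D>0$, by (\ref{ubound}) and
Cauchy's estimates. Put $\Lambda=D/(1-\theta)$ and
$\eta=\min(1,\delta/\Lambda)$.

We claim that $|\nabla g_l|\le\Lambda$ on the tube $|\im z|\le\eta$. This is
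clear for $l=0$. If it holds for $l$, the values of $g_l$ on the tube are within
$\delta$ of $[-1,1]$, and the chain rule gives
$|\nabla g_{l+1}|\le D+\theta\Lambda=\Lambda$. This proves the claim. The
$\delta$-neighbourhood of $[-1,1]$ is convex, so a second induction gives
\[
 |g_{l+1}(z)-g_l(z)|\le\Lambda\theta^l|z|\qquad(|\im z|\le\eta).
\]
Hence $g_l$ converges locally uniformly on the tube to a bounded odd solution
$g$ of (\ref{rec2}). That equation extends $g$ to an entire function, bounded on
every tube. Since $F$ has degree $2K$ in $t$, the function
$M(y)=\sup_{|\im z|\le y}\log^+|g(z)|$ satisfies
\[
 M(y)\le2K\,M(|\rho|y)+Cy\qquad(y\ge1).
\]
Lemma \ref{growth}, with $2K$ numbers $r_j=|\rho|$, gives
$|g(x+iy)|\le Ce^{C|y|^2}$.

As $u\not\equiv0$, we have $g\not\equiv0$. If the lowest homogeneous term of $g$
had degree $l<N$, then (\ref{rec2}) would give $1=c_K\rho^l$. This is impossible
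because $l\ge1$ and $c_K|\rho|<1$. So $g=O(|z|^N)$ at $0$. Now define
\[
 W(z)=p\bigl(g(\rho z)\bigr)+u(z)\bigl(1-g(\rho z)\bigr)^K .
\]
Then $W\ge p_*/2$ on $\R^d$ and $|W(x+iy)|\le Ce^{C|y|^2}$. Also
$W=1+O(|z|^N)$, and $W=1$ on each $S\in\F$. By (\ref{factor}) and (\ref{rec2}),
\[
 1+g(z)=W(z)\bigl(1+g(\rho z)\bigr)^K .
\]
Iterate this identity. Since $K|\rho|^3<1$, the factor $(1+g(\rho^lz))^{K^l}$
tends to $1$, and we obtain (\ref{prod}) with absolute and locally uniform
convergence. In particular $W\not\equiv1$.
\end{proof}

It remains to share out the factors in (\ref{prod}) among identically
distributed summands.

\begin{theo}\label{mult}
Let $k_0=1,k_1,k_2,\dots$ be nonnegative integers and $A(\tau)=\sum k_j\tau^j$.
Let $K\ge1$ be an integer such that the formal series
\[
 \frac1{(1-K\tau)A(\tau)}=\sum_{l\ge0}e_l\tau^l
\]
has nonnegative coefficients, and let $\rho$ be real with $0<\rho^2\le1/(2K)$.
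There is an $\F$-perturbation such that, for i.i.d.\ $X_{ji}$ with this law,
\[
 A(\rho^2)^{-1/2}\sum_{j\ge0}\rho^j\,(X_{j1}+\dots+X_{jk_j})
\]
is gaussian up to sign.
\end{theo}

\begin{proof}
The $e_l$ are integers, $e_0=1$, and
\begin{equation}\label{conv}
 \sum_{j+l=r}k_je_l=K^r\qquad(r\ge0).
\end{equation}
Hence $k_j\le K^j$ and $e_l\le K^l$, so $A(\rho^2)$ and
$s^2=\sum e_l\rho^{2l}$ are finite.

Take $g$ and $W$ from Lemma \ref{dyn}. By Lemma \ref{pos}, for small $\lambda$
there are i.i.d.\ vectors $Y_{li}$ with a positive density and Laplace transform
$e^{z\cdot z/2}W(\lambda z)$. They have mean $0$ and covariance $I$. Define
\begin{equation}\label{parent}
 X=\frac1s\sum_{l\ge0}\rho^l\,(Y_{l1}+\dots+Y_{le_l}).
\end{equation}
The series converges in $L^2$ and almost surely. Its first term has a positive
density, and therefore so has $X$. Multiplying characteristic functions and
continuing analytically, we get
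\[
 \E e^{z\cdot X}=e^{z\cdot z/2}w(\lambda z/s),\qquad
 w(z)=\prod_{l\ge0}W(\rho^lz)^{e_l}.
\]
By (\ref{conv}) and (\ref{prod}),
\[
 \prod_{j\ge0}w(\rho^jz)^{k_j}=\prod_{r\ge0}W(\rho^rz)^{K^r}=1+g(z).
\]
Since $g$ is odd, (\ref{main}) holds. Since $g\not\equiv0$, we have
$w\not\equiv1$. The other two conditions in (\ref{side}) are inherited from $W$.
\end{proof}

\begin{coro}\label{res}
For every $n\ge3$ there is an $\F$-perturbation such that, in an i.i.d.\ sample
$X_1,\dots,X_n$ from it, each vector $\sqrt{n/(n-1)}\,(X_i-\bar X)$ is gaussian
up to sign.
\end{coro}

\begin{proof}
Take $K=n-1$, $\rho=-1/K$ and $A(\tau)=1+K\tau$. Then $2K\rho^2=2/K\le1$, and
$1/(1-K^2\tau^2)$ has nonnegative coefficients. The residual $X_1-\bar X$ is a
positive multiple of $X_1+\rho(X_2+\dots+X_n)$, and all residuals have the same
law.
\end{proof}

\begin{coro}\label{ar}
If $0<\rho^2\le1/2$, there is an $\F$-perturbation such that, for i.i.d.\
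innovations $X_t$ with this law, the stationary solution of
\[
 Y_t=\rho Y_{t-1}+\sqrt{1-\rho^2}\,X_t
\]
is gaussian up to sign at each time $t$.
\end{coro}

\begin{proof}
Take $K=1$ and $A(\tau)=1/(1-\tau)$.
\end{proof}

\begin{coro}
Let $j_1,\dots,j_m$ be positive integers, not necessarily distinct, and let
$0<\rho^2\le1/(4m)$. There is an $\F$-perturbation for which the normalized
functional with coefficients $1,\rho^{j_1},\dots,\rho^{j_m}$ is gaussian up to
sign.
\end{coro}

\begin{proof}
Take $K=2m$ and $A(\tau)=1+\sum\tau^{j_i}$. The nonconstant coefficients of
$A(\tau/K)$ have sum at most $1/2$. So $1/A(\tau/K)=1+\sum_{i\ge1}\alpha_i\tau^i$
with $\sum|\alpha_i|\le1$, and $e_l=K^l(1+\alpha_1+\dots+\alpha_l)\ge0$.
\end{proof}

\begin{remark}
\normalfont
All the laws above have the gaussian moments up to order $N-1$, and $N$ may be
taken arbitrarily large. None of them is symmetric, since a symmetric $L$ that
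is gaussian up to sign is gaussian.
\end{remark}

\begin{example}
\normalfont
Let $d=1$ and $n=3$ in Corollary \ref{res}. Then $K=2$, $\rho=-1/2$,
$P(t)=(3t-t^3)/2$ and $p(t)=1-t/2$. With $N=3$ and $t=g(-z/2)$, the construction
reads
\[
 g(z)=\frac{3t-t^3}{2}+\varepsilon\,\frac{\sin^4z}{z}\,(1-t^2)^2,\qquad
 W(z)=1-\frac t2+\varepsilon\,\frac{\sin^4z}{z}\,(1-t)^2 .
\]
Let $\bar Y_1,\bar Y_4,\bar Y_{16},\dots$ be the means of independent samples of
sizes $1,4,16,\dots$ from the law with Laplace transform
$e^{z^2/2}W(\lambda z)$. The parent (\ref{parent}) is
\[
 X=\tfrac{\sqrt3}{2}\,(\bar Y_1+\bar Y_4+\bar Y_{16}+\cdots).
\]
For three independent copies, $(2X_1-X_2-X_3)^2/6$ has the $\chi^2_1$ law. Since
$g(z)=\frac{16}{19}\varepsilon z^3+\cdots$, the third moment of $X$ is not zero.
\end{example}

\section{Characterizations of gaussian distributions by one square}

We now turn to coefficients for which the sign can be dispensed with. A random
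vector is gaussian if all its one-dimensional projections are. It is therefore
enough to prove the results below for $d=1$.

Suppose $L^2\sim\chi^2_1$. Then $|\E e^{zL}|\le2e^{|z|^2/2}$. Thus
$G(z)=e^{-z^2/2}\E e^{zL}$ is entire, of order at most $2$, and
\begin{equation}\label{G}
 G(0)=1,\qquad G(z)+G(-z)=2,\qquad 0<G<2\ \text{ on }\R .
\end{equation}
By Fubini's theorem every independent summand of $L$ has an entire Laplace
transform. If $G$ is constant then $L$ is gaussian, and by Cram\'er's theorem so
are its independent summands.

We write $m(r,f)$ for the mean of $\log^+|f|$ on $|z|=r$, and $N(r,a,f)$ for the
integrated counting function of the $a$-points of $f$. We use the following
facts from \cite{ha} about a nonconstant entire function $f$ of finite order,
for which $T(r,f)=m(r,f)$.
\begin{enumerate}
\item[(a)] $N(r,a,f)\le T(r,f)+O(1)$.
\item[(b)] $T(r,f)\le N(r,a,f)+N(r,b,f)+O(\log r)$ for distinct $a,b\in\C$.
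\item[(c)] $m(r,f'/f)=O(\log r)$.
\item[(d)] $T(r,f)/\log r\to\infty$ unless $f$ is a polynomial.
\end{enumerate}

\begin{theo}\label{rigid}
Let $X_1,\dots,X_n$ be i.i.d.\ in $\R^d$, let all $a_j\ne0$, and let
$L=\sum a_jX_j$ be gaussian up to sign. Suppose that either
\textup{(i)} $a_i=-a_j$ for some $i,j$, or \textup{(ii)} each value among the
$a_j$ occurs at least twice. Then $X_1$ is gaussian.
\end{theo}

\begin{proof}
Let $\Psi$ be the Laplace transform of $X_1$, so that
$G(z)=e^{-z^2/2}\prod\Psi(a_jz)$.

In case (i), a zero $\zeta$ of $\Psi$ would give
$G(\zeta/a_i)=G(-\zeta/a_i)=0$, contrary to (\ref{G}). So $G$ omits $0$, and by
(\ref{G}) it omits $2$. It is constant by Picard's theorem.

In case (ii), suppose $G$ is not constant. All zeros of $G$ are multiple, and by
(\ref{G}) so are all zeros of $2-G$. Hence
\[
 Q=\frac{(G')^2}{G\,(2-G)}=-\frac{G'}{G}\cdot\frac{(2-G)'}{2-G}
\]
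is entire. By (c) we have $m(r,Q)=O(\log r)$, so $Q$ is a nonzero polynomial. On
$\R$ the function $\varphi=\arcsin(G-1)$ is smooth and bounded, and
$(\varphi')^2=Q$. For large $x$, therefore, $\varphi'$ has constant sign and is
bounded away from $0$. This contradicts the boundedness of $\varphi$.
\end{proof}

For equal coefficients, (\ref{main}) is an instance of the Fermat equation for
entire functions \cite{gr}. We claim no novelty for that case, nor for
$X_1-X_2$. Combined with Section 2, Theorem \ref{rigid} yields two complete
classifications.

\begin{coro}
Let $a,b\ne0$ and $a^2+b^2=1$. The condition that $aX_1+bX_2$ be gaussian up to
sign forces i.i.d.\ $X_1,X_2$ to be gaussian if and only if $|a|=|b|$.
\end{coro}

\begin{proof}
If $|a|=|b|$, apply Theorem \ref{rigid}. Otherwise we may assume $|b|<|a|$ and
apply Theorem \ref{geo} with $m=2$ and $\rho=b/a$.
\end{proof}

\begin{coro}
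Let $\bar X$ and $\bar X'$ be the means of independent samples of sizes
$p,q\ge1$ from the same law. The condition that
$(1/p+1/q)^{-1/2}(\bar X-\bar X')$ be gaussian up to sign forces that law to be
gaussian if and only if $p=q=1$ or $\min(p,q)\ge2$.
\end{coro}

\begin{proof}
These two cases fall under (i) and (ii) of Theorem \ref{rigid}. In every other
case the functional is, apart from its sign, a normalized residual in a sample
of size $p+q\ge3$, and Corollary \ref{res} applies.
\end{proof}

Opposite and repeated coefficients are not the only obstructions. Our last
theorem shows that Corollary \ref{ar} cannot be extended to all $|\rho|<1$.

\begin{theo}
There is an absolute constant $\rho_0<1$ with the following property. Let
$\rho_0<\rho<1$ and let $X_0,X_1,\dots$ be i.i.d.\ in $\R^d$. If
$L=\sqrt{1-\rho^2}\sum_{j\ge0}\rho^jX_j$ converges almost surely and is gaussian
up to sign, then $X_0$ is gaussian.
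\end{theo}

\begin{proof}
Assume $\rho\ge1/2$ and suppose $G$ is not constant. Being bounded on $\R$, it is
not a polynomial. We have $L=\sqrt{1-\rho^2}X_0+\rho L'$, where $L'$ is a copy of
$L$ independent of $X_0$. Hence $w(z)=G(z)/G(\rho z)$ is entire, and it has
finite order. It is not constant, for otherwise $G(z)=G(\rho z)$.

Using (\ref{G}) at $z$ and at $\rho z$, we find
\[
 \bigl(w(z)-1\bigr)G(\rho z)=\bigl(1-w(-z)\bigr)G(-\rho z).
\]
The functions $G(\rho z)$ and $G(-\rho z)$ have no common zero. So every zero of
$G(-\rho z)$ is a zero of $w-1$, of at least the same multiplicity. Also
$N(r,2,G)=N(r,0,G)$ by (\ref{G}). Thus (b) and (a) give
\begin{equation}\label{low}
 T(r/2,G)\le2N(\rho r,0,G)+O(\log r)\le2\,T(r,w)+O(\log r).
\end{equation}

We next bound $T(r,w)$ from above. From here on $C$ is absolute. Since $G(0)=1$,
Jensen's formula shows that $G$ has at most $C\,T(4r,G)$ zeros $\zeta$ in
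$|\zeta|<2r$. The differentiated Poisson--Jensen formula on that disc gives
\[
 \Bigl|\frac{G'(z)}{G(z)}\Bigr|\le\frac{C\,T(4r,G)}{r}
 +\sum_{|\zeta|<2r}\frac1{|z-\zeta|}\qquad(|z|\le r).
\]
The annulus $R=\{\rho r\le|z|\le r\}$ has area at most $2\pi r^2(1-\rho)$.
Comparing it with a disc of the same area centred at $\zeta$, we get
$\int_R|z-\zeta|^{-1}\,dx\,dy\le Cr\sqrt{1-\rho}$. Integration of $G'/G$ along
radii now yields
\[
 T(r,w)\le\frac Cr\int_R\Bigl|\frac{G'}{G}\Bigr|\,dx\,dy
 \le C\sqrt{1-\rho}\;T(4r,G).
\]
Insert this in (\ref{low}) and absorb the term $O(\log r)$ by (d). If $\rho$ is
close enough to $1$, it follows that $T(8r,G)\ge100\,T(r,G)$ for all large $r$.
Since $100>8^2$, the order of $G$ exceeds $2$. This is a contradiction.
\end{proof}

\end{document}
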